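# Shortening Source-Target Identifiers in Temporal Graph Networks through Embedding Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

TGNv2 represents persistent forecasts and moving averages by writing unique source and target indices into every message. On $n$ nodes, an index takes $\log n$ bits. We determine how far these identifiers can be shortened. We assume that identifiers are assigned independently of the events, that simultaneous events are aggregated without an order, and that width is unrestricted. Each queried pair may be answered wrongly with a fixed probability $\varepsilon\in(0,1/2)$.

If the decoder reads only the source's embedding, as in TGNv2, then $\log n-O(1)$ bits are necessary at every depth. If it reads both embeddings, and the number of timestamps is bounded, the optimal length is $\log n+O(1)$ with no embedding layer, $\log\log n+O(1)$ with one layer, and $O(1)$ with two or more. No assumption is made on degrees. If the layers may also group events by partner, three layers and $\log(1/\varepsilon)+O(1)$ random bits suffice for any number of nodes and timestamps.

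## 1 Introduction

Dynamic node affinity prediction asks how strongly a source will interact with each target in the future (Huang et al., 2023). Averaging the recent messages of each pair is a strong baseline for this task. Tjandra, Barbero and Bronstein (2024) proved that a Temporal Graph Network (TGN; Rossi et al., 2020) cannot compute this average. Their model, TGNv2, can, because its messages carry the indices of the source and the target.

These results cover two extremes: anonymous nodes and unique indices. They leave open how much identification is needed. The question matters when many events share a timestamp, as in the yearly records of `tgbn-trade`. If all timestamps differ, the events of a pair can be found by intersecting the two nodes' lists of timestamps.

Short identifiers look unpromising, because a source of high degree has many targets with each identifier. We show that message passing can resolve this ambiguity on every graph.

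**Contributions.** In the model of Section 2, we find the optimal identifier length at every embedding depth, up to an additive constant, for a fixed error probability per pair and a fixed number of timestamps. The length used by TGNv2 is optimal for its own decoder. A decoder that also reads the target's embedding needs $\log\log n$ bits with one layer and a constant number with two. The main steps are a family of dense graphs that is hard for one layer, and a two-layer decoder whose error is independent of the size and degrees of the graph.

## 2 The Hidden Cost of Source-Target Identification

A temporal graph on $n$ nodes is a finite set of events $(i,j,t,e_{ij}(t))$, with at most one real feature for each source $i$, target $j$ and time $t$. The *history* $H_{uv}$ lists the times and features of the events from $u$ to $v$. An autoregressive model predicts

$$\hat y[u,v]=\sum_{l=1}^k w_l\,e^{(l)}_{uv},$$

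where $e^{(l)}_{uv}$ is the $l$-th most recent feature in $H_{uv}$. Missing features count as zero, as in Tjandra et al. Moving averages have $w_l=1/k$, and persistent forecasting is the case $k=1$.

Give each node a source identifier and a target identifier of $b$ bits each. They need not be unique. The messages of an event carry the source identifier of the sender and the target identifier of the recipient. An assignment is *oblivious* if it is drawn from any distribution independently of the events; fixed indices are an example. It is *uniform* if all its bits are independent and fair.

The network has a memory and $L$ embedding layers. Its modules are arbitrary functions, except that simultaneous events reach the aggregator as a multiset (Appendix A). A *one-sided decoder* sees the embedding $\mathbf z_u$ and the target identifier of $v$. This includes TGNv2, which reads entry $v$ of a vector computed from $\mathbf z_u$. A *pair decoder* also sees $\mathbf z_v$.

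A formulation has *error* at most $\varepsilon$ if, for every graph and every pair, its answer is wrong with probability at most $\varepsilon$ over the identifiers. Logarithms are binary.

**Theorem 1.** *Fix $\varepsilon\in(0,1/2)$ and an autoregressive model with $w_1\ne0$. Suppose a formulation with oblivious $b$-bit identifiers represents it with error at most $\varepsilon$ on all graphs with $n$ nodes and a single timestamp.*

*(a) If the decoder is one-sided, or if $L=0$, then $b\ge\log n-O_\varepsilon(1)$.*

*(b) If $L=1$, then $b\ge\log\log n-O_\varepsilon(1)$.*

*(c) For every $L$, if $n$ is large enough in terms of $\varepsilon$, then $b\ge\frac12\log(1/\varepsilon)-1$.*

The proof is in Appendix B.1. Part (b) uses a graph in which $u$ and $v$ each have many neighbours that look like the other. Deleting the event $u\to v$ can be offset by small changes in the numbers of these neighbours, and sampling noise conceals the changes.

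### 2.1 Shortening the identifiers with embedding layers

The matching constructions recover the whole history of the queried pair. They therefore represent every autoregressive model of every order.

**Theorem 2.** *There is an absolute constant $C$ such that, on graphs with at most $T$ distinct timestamps, uniform $b$-bit identifiers and a pair decoder recover $H_{uv}$ with error at most*

*(a) $32\,T(\log n+1)\,2^{-b}$ using one layer, on graphs with at most $n$ nodes;*

*(b) $C\,T\,2^{-b}$ using two layers, on graphs with any number of nodes.*

We prove Theorem 2 in Appendix B.2. The two-layer decoder repeatedly discards nodes whose neighbourhoods differ greatly from those of $u$ and $v$. If $v$ still has many neighbours, then $u$ has few remaining non-neighbours, and a difference of two walk counts reveals their labels. The decoder then continues with this small set. After enough repetitions, a bounded number of candidates remain and short identifiers separate them. All repetitions take place inside the decoder and reuse the same bits.

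Unique indices give the upper bound for $L=0$, so every depth is covered.

**Corollary 1.** *Fix $T\ge1$, $\varepsilon\in(0,1/2)$ and an autoregressive model with $w_1\neq0$. With a pair decoder, the shortest oblivious identifiers that give error at most $\varepsilon$ on graphs with $n$ nodes and at most $T$ timestamps have length*

$$\log n+O(1)\ \ (L=0),\qquad \log\log n+O(1)\ \ (L=1),\qquad O(1)\ \ (L\ge2).$$

The factor $T$ comes from decoding each timestamp separately. It disappears if the layers are *pooled*, meaning that they receive one history per partner instead of one term per event. Theorem 1 also holds for pooled layers.

**Theorem 3.** *With pooled layers, uniform $b$-bit identifiers and a pair decoder, $H_{uv}$ can be recovered for any number of timestamps. The error is at most $8(\log n+1)2^{-b}$ using one layer on at most $n$ nodes, and at most $C2^{-b}$ using three layers on any number of nodes.*

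The proof is in Appendix B.3.

## 3 Comparison of Bounds

Table 1 collects the results. This paper contains no experiments.

*Table 1: Identifier length in bits. † marks the construction of Tjandra et al. (2024).*

| Decoder | Layers | Necessary for large $n$ | Sufficient |
|---|---|---|---|
| One-sided | any | $\log n-O_\varepsilon(1)$ | $\lceil\log n\rceil$ † |
| Pair | 0 | $\log n-O_\varepsilon(1)$ | $\lceil\log n\rceil$ † |
| Pair | 1 | $\log\log n-O_\varepsilon(1)$ | $\log\log n+\log(T/\varepsilon)+O(1)$ |
| Pair | 2 or more | $\frac12\log(1/\varepsilon)-1$ | $\log(T/\varepsilon)+O(1)$ |
| Pair | 1, pooled | $\log\log n-O_\varepsilon(1)$ | $\log\log n+\log(1/\varepsilon)+O(1)$ |
| Pair | 3 or more, pooled | $\frac12\log(1/\varepsilon)-1$ | $\log(1/\varepsilon)+O(1)$ |

These bounds concern expressivity and say nothing about width, running time or training. Our value of $C$ is unoptimised and costs a few thousand bits, so the advantage of two layers over one is asymptotic.

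The guarantee is per pair. By a union bound, answering $r$ given pairs simultaneously costs $\log r$ more bits. Some such cost is unavoidable. In a matching of $r$ identical simultaneous events, at most $4^b$ events have a unique pair of identifiers. Every other source has a non-partner with the same embedding and identifier as its partner. Recovering a source's entire affinity vector exactly therefore needs $\frac12\log n-O_\varepsilon(1)$ bits at any depth.

## 4 Related Work

Tjandra et al. (2024) introduced source-target identification with unique indices. Feldman et al. (2025) keep the indices and study limitations of standard recurrent cells. Souza et al. (2022) analyse the distinguishing power of temporal message passing. Our pooled layers follow the time-then-graph representation of Gao and Ribeiro (2022).

The closest positive result that we know is due to Sato, Yamada and Kashima (2021). They show that random features of constant support reveal local structure in static graphs of bounded degree, where the support depends on the degree bound. Abboud et al. (2021) use features that are unique with high probability. Dong, Guo and Chawla (2024) estimate pair statistics from sums of random sign vectors, with variance that grows with the degrees. Theorem 2(b) removes the dependence on degree for the task of recovering an edge. We are not aware of earlier published work that does this, or that finds the intermediate $\log\log n$ rate.

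The choice of task matters. Nerem et al. (2026) show that separating certain pairs of graphs in one trial requires polynomially many random colours. On random graphs, anonymous nodes can be distinguished by their surroundings (Babai, Erdős and Selkow, 1980; Rybicki, Verbitsky and Zhukovskii, 2026), whereas our graphs are worst-case.

Our proofs borrow several standard tools. Sign and bucket sketches come from Alon, Matias and Szegedy (1999) and Charikar, Chen and Farach-Colton (2002). The one-layer decoder uses the exponential weights of McSherry and Talwar (2007), with a stability argument in the manner of Dwork et al. (2015). We also use Poissonisation and decoding of the Hadamard code.

## 5 Conclusion

In our model, the index length of TGNv2 is optimal up to a constant when predictions are read from the source alone. With a pair decoder, a fixed error per pair and boundedly many timestamps, two layers are necessary and sufficient for a length independent of the number of nodes. We leave open whether unpooled layers can avoid the dependence on the number of timestamps, and whether short identifiers help trained models.

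## A TGNv2 Recap

There are no node features, and all memories start at zero. States may have any size.

**Message Function.** An event from $i$ to $j$ creates one message for each endpoint. The functions $\mathrm{msg}_s$ and $\mathrm{msg}_d$ see both previous memories, the time, the feature, the source identifier of $i$ and the target identifier of $j$. The time is recoverable from $\Delta t$ if each memory stores the time of its last update.

**Message Aggregator and Memory Updater.** The events of one timestamp form a batch. A node's new memory is a function of its old memory and the multiset of its messages.

**Embedding.** Start from the memory, $\mathbf z_i^0=\mathbf s_i$. Then $\mathbf z_i^{\ell+1}$ is a function of $\mathbf z_i^\ell$ and the multiset of tuples (time, feature, direction, $\mathbf z_j^\ell$), with one tuple for each event between $i$ and a partner $j$. A pooled layer instead receives one tuple (history, direction, $\mathbf z_j^\ell$) for each nonempty history $H_{ij}$ or $H_{ji}$. The output is $\mathbf z_i=\mathbf z_i^L$.

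## B Proofs

Write $q=2^b$. We work with bipartite graphs whose *rows* are sources and whose *columns* are targets. Let $A$ be the adjacency matrix, $N(x)$ the neighbourhood of $x$, and $c(x)$ its identifier. Define the labels

$$\lambda_0(x)=c(x),\qquad \lambda_{\ell+1}(x)=\bigl(\lambda_\ell(x),\{\!\{\lambda_\ell(y):y\in N(x)\}\!\}\bigr).$$

Labels also record whether a vertex is a row or a column. We use three standard facts.

1. The largest point mass of $\mathrm{Bin}(d,1/2)$ is at most $(d+1)^{-1/2}$, and that of $\mathrm{Poi}(\nu)$ is at most $\nu^{-1/2}$.
2. The total variation distance between a unimodal integer distribution and its shift by one is its largest point mass.
3. A test between two equally likely distributions at distance $\delta$ errs with probability at least $(1-\delta)/2$.

### B.1 Proof for Theorem 1

We use graphs with disjoint sources and targets, in which all events have feature $1$ and the same time. Then $\hat y[u,v]=w_1A_{uv}$. By induction, $\mathbf z_i^L$ is a function of $\lambda_{L+1}(i)$, whether or not the layers are pooled.

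In each part we draw an input independently of the assignment. Its average error is at most $\varepsilon$, and we bound this average from below for every fixed assignment. Let $n'=\lfloor n/2\rfloor$.

**Part (a).** Take $n'$ rows and $n'$ columns, and choose a row $u$ and a column $v$ uniformly. Include each edge incident to $u$ or $v$ independently with probability $1/2$.

Condition on $u$ and $v$, and let $n_a$ count the columns with identifier $a$. Adding the edge $uv$ changes $\lambda_1(u)$ by shifting one of its independent counts, which has law $\mathrm{Bin}(n_{c(v)}-1,1/2)$. On average over $v$, the resulting distance is at most

$$\sum_a\frac{\sqrt{n_a}}{n'}\le\sqrt{q/n'}.$$

The same holds for $\lambda_1(v)$, and the two labels are independent given $A_{uv}$. For $L=0$, this gives $2\sqrt{q/n'}\ge1-2\varepsilon$.

For a one-sided decoder, keep only the edges incident to $u$. Its component is a star, so $\lambda_1(u)$ determines every $\lambda_\ell(u)$. The same bound follows for all $L$.

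**Part (b).** Fix $\mu$ with $2\mu^{-1/2}<1-2\varepsilon$, and put $\Lambda=n^{1/4}$. Suppose that $(2e^\mu)^q\le n^{1/8}$. We derive a contradiction for large $n$, which proves $q=\Omega_\varepsilon(\log n)$.

*The graphs.* Vertices are inner or outer. A *row gadget* consists of an inner row (its centre), $\mathrm{Poi}(\mu q)$ inner columns (the centre's leaves), and an outer row (its shadow). A *column gadget* is the mirror image.

Take independent $\mathrm{Poi}(\Lambda)$ numbers of row gadgets, column gadgets, plain inner rows and plain inner columns. Add an inner row $u$ and an inner column $v$. Each has $\mathrm{Poi}(\mu q)$ inner leaves on the opposite side and no shadow.

Join every inner row to every inner column, except that no vertex is joined to its own leaves. Join each shadow only to the leaves of its gadget. This is $G_1$. Deleting $uv$ gives $G_0$.

Choose the node that plays each vertex uniformly and independently. The expected number of vertices is $O(n^{1/4}\log n)$. With probability $1-o(1)$ there are at most $n^{1/3}$ of them and their nodes are distinct, so the graph is a valid input. Row identifiers are independent with some law $\pi$, and column identifiers are independent with some law $\pi'$.

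The *type* $(a,a',h)$ of a gadget lists the identifiers of its centre and shadow and the histogram of its leaves' identifiers. A *configuration* $\omega$ consists of:

- $c(u)$, $c(v)$ and the leaf histograms $h_u,h_v$;
- the number of gadgets of each type and of plain vertices with each identifier, on each side.

The counts in the second item are independent Poisson variables, and are independent of the first item.

*A change that neither endpoint sees.* Define $\Psi(\omega)$ in three steps.

1. Add a row gadget of type $(c(u),c(u),h_u)$ and a column gadget of type $(c(v),c(v),h_v)$.
2. Remove plain columns with histogram $h_u$ and plain rows with histogram $h_v$.
3. Remove a leaf of $u$ with identifier $c(v)$ and a leaf of $v$ with identifier $c(u)$.

We claim that, if no count becomes negative, $(\lambda_2(u),\lambda_2(v))$ is the same in $G_1(\omega)$ and $G_0(\Psi(\omega))$.

The histogram $R$ of inner row identifiers is unchanged by $\Psi$. The neighbours of $u$ have the following neighbour histograms:

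| Neighbour of $u$ | Histogram of its neighbours |
|---|---|
| Plain column | $R$ |
| Leaf of a row gadget of type $(a,a',h)$ | $R-\mathbf 1_a+\mathbf 1_{a'}$ |
| Centre of a column gadget of type $(a,a',h)$ | $R-h$ |
| $v$, in $G_1$ only | $R-h_v$ |

The new column centre has the label $\lambda_1$ that $v$ had. The leaves of the new row gadget have the labels of the removed plain columns. So $u$ sees the same multiset of labels, which together with $c(u)$ determines $\lambda_2(u)$. The argument for $v$ is symmetric.

*The distance.* We bound the distance between the laws of $\omega$ and $\Psi(\omega)$, allowing negative counts in the latter. Steps 1 and 2 are shifts of independent counts, conditional on $c(u),c(v),h_u,h_v$. Step 3 is a further shift, conditional on $c(u),c(v)$. Applying a map cannot increase distance, so the costs add. We treat the changes attached to $u$; those attached to $v$ obey the same bounds.

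Let $P$ be the law of $h_u$. The count shifted in step 1 has mean $\Lambda\pi(c(u))^2P(h_u)$. Its expected cost is at most $q\Lambda^{-1/2}\sum_h\sqrt{P(h)}$. Writing $|h|$ for the sum of the entries of $h$, Cauchy–Schwarz gives

$$\Bigl(\sum_h\sqrt{P(h)}\Bigr)^2\le\sum_hP(h)2^{|h|}\cdot\sum_h2^{-|h|}=e^{\mu q}2^q\le n^{1/8}.$$

So step 1 costs $o(1)$. Summing over the support of $\pi'$, steps 2 and 3 cost at most

$$\sum_a\frac{\mu q\pi'(a)}{\sqrt{\Lambda\pi'(a)}}\le\frac{\mu q^{3/2}}{\sqrt\Lambda}=o(1)\qquad\text{and}\qquad\sum_a\frac{\pi'(a)}{\sqrt{\mu q\pi'(a)}}\le\mu^{-1/2}.$$

We can therefore couple two configurations $\omega_0,\omega_1$, each with the original law, so that $\omega_0=\Psi(\omega_1)$ except with probability $2\mu^{-1/2}+o(1)$. On that event the decoder has the same input in $G_0(\omega_0)$ and $G_1(\omega_1)$. Its average error is at least $\frac12-\mu^{-1/2}-o(1)>\varepsilon$, a contradiction.

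**Part (c).** From $n'$ rows and $n'$ columns, choose rows $u\ne u'$ and columns $v\ne v'$ uniformly. Include only the edges $uv$ and $u'v'$. If $q\le n'$, then $c(u)=c(u')$ and $c(v)=c(v')$ with probability at least $(1/q-1/n')^2$. The answers for $(u,v)$ and $(u,v')$ then coincide, so one is wrong. If $q<\frac12\varepsilon^{-1/2}$ and $n$ is large, this probability exceeds $2\varepsilon$, a contradiction. ∎

### B.2 Proof for Theorem 2

We first decode one entry of a bipartite graph with uniform identifiers.

**Lemma 1.** *With at most $n$ columns, $A_{uv}$ can be decoded from $\lambda_2(u)$ and $\lambda_1(v)$ with error at most $8(\log n+1)/q$.*

*Proof.* For every $y\in N(u)$, the decoder knows the vector

$$D_y(a)=\sum_{x:\,c(x)=a}(A_{xv}-A_{xy}).$$

If none of these vectors is zero, then $v\notin N(u)$ and it answers $0$. Otherwise each $y\in N(u)$ votes for $A_{uy}+D_y(c(u))$ with weight $2^{-\|D_y\|_0}$, where $\|\cdot\|_0$ counts nonzero entries. The heaviest value wins.

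Let $D'_y$ be the same vector with the term $x=u$ omitted. It does not depend on $c(u)$, and the vote of $y$ is wrong exactly when $D'_y(c(u))\ne0$. Put

$$Z=\sum_{y\in N(u)}2^{-\|D'_y\|_0},\qquad p_y=2^{-\|D'_y\|_0}/Z.$$

Omitting $u$ changes each weight by a factor of at most two. An error requires total weight at least $1$, with at least half of it on wrong votes. It therefore requires $Z\ge1/2$ and $p$-mass at least $1/8$ on wrong votes.

Condition on all identifiers except $c(u)$, and suppose that $Z\ge1/2$. The entropy of $p$ satisfies

$$\log n\ge\sum_yp_y\log(1/p_y)=\sum_yp_y\|D'_y\|_0+\log Z.$$

Hence the expected $p$-mass of wrong votes is at most $(\log n+1)/q$. Markov's inequality completes the proof. ∎

**Lemma 2.** *There is an absolute constant $C_0$ such that, in every finite bipartite graph, $A_{uv}$ can be decoded from $\lambda_3(u)$ and $\lambda_3(v)$ with error at most $C_0/q$.*

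*Proof.* By enlarging $C_0$ and ignoring at most one bit, we may assume that $b=2m$ with $m\ge1057$. Split each identifier into two sign vectors $\xi(x),\zeta(x)\in\{\pm1\}^m$. Call $\theta(x)=\lambda_1(x)$ the *tag* of $x$.

**Distances.** The *root* $\bar x$ is $u$ if $x$ is a row and $v$ if $x$ is a column. Define

$$\Delta(x)=N(x)\,\triangle\,N(\bar x),\qquad d(x)=|\Delta(x)|,\qquad g(x)=\Bigl\|\sum_{y\in N(x)}\xi(y)-\sum_{y\in N(\bar x)}\xi(y)\Bigr\|_\infty .$$

These always refer to the whole graph. The decoder can compute $g(x)$ from $\theta(x)$ and $\theta(\bar x)$. The $m$ coordinates are independent sums of $d(x)$ fair signs, and each has at most $\tau+1$ possible values in $[-\tau,\tau]$. So $g(x)\le d(x)$, and for integers $\tau\ge1$,

$$d(x)>\tau^4\quad\Longrightarrow\quad\Pr[g(x)\le\tau]\le(2/\tau)^m. \tag{1}$$

**Classes.** The vertices fall into four *classes*,

$$X^a=\{x:A_{xv}=a\},\qquad Y^a=\{y:A_{uy}=a\},\qquad a\in\{0,1\}.$$

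Call $X^a$ and $Y^{1-a}$ *opposite*, and write $K^*$ for the class opposite to $K$. Take $x\in X^a$ and $y\in Y^{1-a}$. Then $y\in\Delta(x)$ exactly when $A_{xy}=a$, and $x\in\Delta(y)$ exactly when $A_{xy}=1-a$. Thus

$$\text{for }x\in K\text{ and }y\in K^*,\text{ exactly one of }y\in\Delta(x)\text{ and }x\in\Delta(y)\text{ holds.} \tag{2}$$

If $P\subseteq K$ and $Q\subseteq K^*$ contain only vertices with $d\le\sigma$, then (2) gives $|P||Q|\le\sigma(|P|+|Q|)$. In particular,

$$|P|\ge2\sigma\quad\Longrightarrow\quad|Q|\le2\sigma. \tag{3}$$

**Summaries.** Treat tags as commuting indeterminates, and let $\|\cdot\|$ be the sum of the absolute coefficients of a polynomial. For a vertex set $W$ and a class $K$, put

$$h_K=\sum_{x\in K\cap W}\theta(x),\qquad F_K=\sum_{x\in K\cap W}\ \sum_{y\in K^*\cap W\cap\Delta(x)}\theta(x)\theta(y).$$

By (2),

$$F_K+F_{K^*}=h_Kh_{K^*}. \tag{4}$$

Let $s_K=1$ for row classes and $s_K=-1$ for column classes. Choose classes $K$ and $M$, one from each opposite pair. The *$(K,M)$-summary* of $W$ consists of the names of these classes and

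$$h_K,\qquad h_M,\qquad \Phi=s_KF_K+s_MF_M.$$

A vertex of $W$ is *visible* if it lies in $K\cup M$, or in $\Delta(x)$ for some $x\in(K\cup M)\cap W$. Removing other vertices from $W$ does not change the summary.

The decoder knows the $(X^1,Y^1)$-summary of the whole graph. The two linear forms list the tags in $N(v)$ and $N(u)$, and

$$F_{X^1}-F_{Y^1}=\sum_{x\in N(v)}\sum_{y\in N(x)}\theta(x)\theta(y)-\sum_{y\in N(u)}\sum_{x\in N(y)}\theta(x)\theta(y),$$

because the edges between $X^1$ and $Y^1$ cancel. The two sums are determined by $\lambda_3(v)$ and $\lambda_3(u)$.

The decoder uses two operations. To *filter at $\tau$*, it substitutes zero for all tags with $g>\tau$. This gives the summary of $W\cap\{g\le\tau\}$. The second operation *switches* a large class for its opposite.

**Claim.** *Let $\sigma\ge2^{17}$ be an integer. Suppose that $W,K,M$ do not depend on $\zeta$, that $d\le\sigma$ on $W$, and that $\kappa=|K\cap W|>\sigma^{16}$. Given $\sigma$ and the $(K,M)$-summary of $W$, the decoder can compute its $(K^*,M)$-summary, except with probability at most $\sigma^{-m}$ over $\zeta$.*

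*Proof of the claim.* The decoder picks any integer linear forms $p$ and $p'$, in tags on the sides of $K^*$ and $M^*$ respectively, such that

$$\|p\|,\|p'\|\le2\sigma,\qquad\|\Phi-s_Kh_Kp-s_Mh_Mp'\|\le4\sigma^2.$$

A solution exists by (3) and (4). Take $p=h_{K^*}$, and take $p'=h_{M^*}$ if $|M\cap W|\ge2\sigma$ and $p'=0$ otherwise. The remainder consists of two polynomials $\pm F$, each belonging to a class with at most $2\sigma$ vertices in $W$. Each has norm at most $2\sigma^2$.

If the chosen $p$ is $h_{K^*}$, then (4) shows that $(p,\ h_M,\ \Phi-s_Kh_Kp)$ is the required summary. Otherwise, subtracting the two solutions gives integer linear forms $\delta\ne0$ and $\delta'$ with

$$\|\delta\|,\|\delta'\|\le4\sigma,\qquad\|h_K\delta+h_M\delta'\|\le8\sigma^2.$$

Let $Z_i$ and $Z_i'$ be the sums of $\zeta_i(x)$ over $K\cap W$ and $M\cap W$. We show that, for every $i\le m$, there are integers $\alpha\ne0,\beta,\gamma$ in $[-4\sigma,4\sigma]$ with

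$$|\alpha Z_i+\beta Z_i'+\gamma\kappa|\le64\sigma^3. \tag{5}$$

Choose a tag $\theta_0$ with coefficient $\alpha_0\ne0$ in $\delta$. Its coefficient in $h_K\delta+h_M\delta'$ is a linear form of norm at most $8\sigma^2$. Every tag contains its vertex's own identifier, so we can evaluate this form by replacing each tag with its sign $\zeta_i$.

- If $K$ and $M$ lie on the same side, the form is $\alpha_0h_K+\beta h_M$ with $|\beta|\le4\sigma$. Evaluation gives (5).
- Otherwise the form is $\alpha_0h_K+\rho\delta'$ for an integer $\rho$. Evaluating at $1$ and at $\zeta_i$ gives $|\alpha_0\kappa+\rho a|\le8\sigma^2$ and $|\alpha_0Z_i+\rho a_i|\le8\sigma^2$, for integers $|a|,|a_i|\le4\sigma$. Since $\kappa>8\sigma^2$, we have $a\ne0$. Eliminating $\rho$ gives $|aZ_i-a_i\kappa|\le64\sigma^3$, which has the form (5).

The classes are disjoint, so $Z_i$ is independent of $Z_i'$. Each value of $Z_i$ has probability at most $\sigma^{-8}$. For one $i$, the probability that some triple satisfies (5) is at most

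$$(8\sigma+1)^3(128\sigma^3+1)\,\sigma^{-8}\le2^{17}\sigma^{-2}\le\sigma^{-1}.$$

These $m$ events are independent, which proves the claim.

**Scales.** For $j\ge0$, put $\tau_j=8^{4^j}$ and $B_j=\{x:d(x)\le\tau_j\}$. Call a class $K$ *small at scale $j$* if $|K\cap B_j|\le\tau_{j+1}^{16}$. Define

$$S_j=\bigcup_{K\text{ small at scale }j}\ \ \bigcup_{x\in K\cap B_j}\bigl(\{x\}\cup\Delta(x)\bigr).$$

These sets do not depend on the identifiers, and $|S_j|\le4\tau_j^{64}(1+\tau_j)\le\tau_j^{66}$.

Let $E$ be the event that, for every $i\ge0$ and every $x\in S_{i+1}\cup S_{i+2}$,

$$g(x)\le\tau_i\quad\Longrightarrow\quad x\in B_{i+1}.$$

This event depends only on $\xi$. Using (1) and $2/\tau_i\le1/4$,

$$\Pr[\text{not }E]\le\sum_{i\ge0}2\tau_i^{1056}(2/\tau_i)^m\le2^{1058}\,4^{1057-m}\sum_{i\ge0}\tau_i^{-1}=O(4^{-m}).$$

Fix $\xi$ for which $E$ holds.

**The descent.** The decoder maintains the following invariant.

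> $I(j)$: It holds a summary of a set $W\supseteq B_j$ whose visible vertices all lie in $S_{j+1}$.

It starts at the least $J$ for which $\tau_J$ is at least twice the largest degree among $u$, $v$ and their neighbours. These degrees are known from the labels. The classes $X^1$ and $Y^1$ lie in $B_{J+1}$ and are small at scale $J+1$, so the initial summary satisfies $I(J)$.

For $j\ge1$, three steps lead from $I(j)$ to $I(j-1)$.

1. *Filter at $\tau_j$.* By $E$ with $i=j$, the remaining visible vertices lie in $B_{j+1}$. The result is therefore also the summary of $W'=W\cap\{g\le\tau_j\}\cap B_{j+1}$. Since $g\le d$, we have $B_j\subseteq W'$.

2. *With $\sigma=\tau_{j+1}$, switch each of the two current classes that has more than $\sigma^{16}$ vertices in $W'$.* The decoder reads these sizes from the linear forms. If $K$ is switched, (3) gives $|K^*\cap B_{j+1}|\le2\sigma$, so $K^*\cap W'\subseteq S_{j+1}$. An unswitched class has the same inclusion by $I(j)$. Both current classes now have at most $\tau_{j+1}^{16}$ vertices in $W'\supseteq B_j$, so both are small at scale $j$.

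3. *Filter at $\tau_{j-1}$.* All of $B_{j-1}$ survives. By $E$ with $i=j-1$, the surviving vertices of the two current classes lie in $B_j$. These classes are small at scale $j$, so every visible vertex lies in $S_j$. This is $I(j-1)$.

Consider the run in which every switch succeeds. Its sets and classes are determined by the graph and $\xi$, so the claim applies to each of its switches. The actual run departs from it with probability at most $\sum_{j\ge1}2\tau_{j+1}^{-m}=O(4^{-m})$.

**The answer.** Once $I(0)$ holds, let $K$ be one of the current classes, say $X^a$ or $Y^a$. The root on its side belongs to $B_0\subseteq W$, and belongs to $K$ exactly when $A_{uv}=a$. The decoder answers $a$ if that root's tag occurs in $h_K$, and $1-a$ otherwise.

This answer can be wrong only if some $x\in S_1$ other than $\bar x$ has the same identifier as $\bar x$. That event has unconditional probability at most $\tau_1^{66}4^{-m}$. Adding the three failure probabilities proves the lemma. ∎

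*Proof of Theorem 2.* Let every module retain all its inputs. Give each node one row and one column. For a time $t$ and a set $U$ of reals, let $A^{t,U}_{xy}=1$ when $x$ sends $y$ a feature in $U$ at time $t$.

The memory of a node determines $\lambda_1$ in every $A^{t,U}$ for its row, if it has sent an event, and for its column, if it has received one. By induction, its embedding determines $\lambda_{L+1}$. If $u$ has sent nothing or $v$ has received nothing, the decoder returns the empty history.

Otherwise, fix $t$ and let $\mathcal V$ be the set of features that $u$ sent at that time. The candidates for the event from $u$ to $v$ are the elements of $\mathcal V$ and "no event". For every $U\subseteq\mathcal V$, decode $A^{t,U}_{uv}$ with Lemma 1 if $L=1$, or Lemma 2 if $L=2$. Let $\eta$ be the error bound of that lemma. Return the candidate that agrees with the most answers.

Two distinct candidates disagree on exactly half of the sets $U$. The result is therefore correct whenever fewer than a quarter of the answers are wrong. By Markov's inequality, this fails with probability at most $4\eta$. A union bound over timestamps gives error at most $4T\eta$, which proves both parts with $C=4C_0$. ∎

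### B.3 Proof for Theorem 3

Again let every module retain all its inputs, and return the empty history if $u$ has sent nothing or $v$ has received nothing.

For one layer, regard $A_{xy}=H_{xy}$ as an element of the free abelian group on (time, feature) pairs. The memory of a target $y$ determines $\sum_{x:c(x)=a}A_{xy}$ for every $a$. A pooled layer gives $u$ the pair $(A_{uy},\mathbf s_y)$ for each of its targets. The decoder and proof of Lemma 1 use only addition, subtraction and equality of entries, so they apply unchanged.

For three layers, let $\mathcal V$ be the set of nonempty histories with source $u$. For $U\subseteq\mathcal V$, put $A^U_{xy}=1$ when $H_{xy}\in U$. The memories supply $\lambda_0$, and each pooled layer supplies one further round of labels in every $A^U$. Apply Lemma 2 for each $U$, and return the element of $\mathcal V\cup\{\emptyset\}$ that agrees with the most answers. As in the proof of Theorem 2, the error is at most $4C_0/q=C2^{-b}$. ∎
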